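# The Exact Benefit of Nesterov Momentum in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedNAG, every worker runs Nesterov's accelerated gradient method for $\tau$ steps, and then weights and momenta are averaged. Its known guarantee is not accelerated and leaves an error floor exponential in $\tau$. We determine its worst-case behavior up to absolute constants on smooth convex losses with gradient divergence $\delta$. With step size $\eta$ and momentum $1-1/\theta$, the floor is $\Theta(\eta(\theta+\tau)\min\{\theta,\tau^2\}\delta^2)$, unless rounds are very short. For $\mu$-strongly convex losses with condition number $\kappa$ and initial gap $\Delta$, put $\zeta=\delta^2/(\mu\varepsilon)$. With the best tuning whose momentum does not exceed Nesterov's value, accuracy $\varepsilon$ takes

$$\Theta\Big(\Big[\frac{\sqrt\kappa}{\tau}+\zeta+\min\Big\{\frac{\sqrt{\kappa\zeta}}{\tau},\ \tau\zeta\Big\}\Big]\ln\frac{\Delta}{\varepsilon}\Big)$$

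rounds, whenever the bracket lies between a constant and $\sqrt\kappa/\ln\tau$. For FedAvg the bracket is $\kappa/\tau+\zeta$. Thus local momentum accelerates every local step, although Nesterov's method is exponentially unstable. The third term comes from a resonance in which aggregation feeds energy into a cycle. It disappears if workers upload their time-averaged states instead of their last states.

## 1 Introduction

Federated learning (FL) trains one model on data that stay with many workers. Communication is expensive, so the workers take many local steps between aggregations. In FedAvg [2] these are gradient steps, which are slow on ill-conditioned problems.

On one machine, the standard remedy is Nesterov's accelerated gradient (NAG) [3]. Yang, Bao, Yuan, Tran and Zomaya [1] proposed FedNAG, which runs NAG at each worker and averages both weights and momenta. Their aim was to quantify what NAG gains in FL. They compare the workers with a virtual centralized run and obtain an $O(1/T)$ term, plus a floor that grows exponentially with $\tau$.

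This type of analysis meets a real obstacle. Nearby NAG trajectories can separate exponentially fast, even on a strongly convex loss [10], [11]. The accelerated method FedAc [10] therefore weakens its momentum to regain stability, and gains only a factor $\sqrt\tau$ from $\tau$ local steps.

We answer the question of [1] with matching upper and lower bounds for the unmodified algorithm. The analysis has three steps.

1. We control a round by a potential function, without comparing trajectories. Workers can drift far apart only by dissipating energy, and this dissipation pays for the drift (Theorems 1 and 2).
2. We build two losses on $\mathbb R^4$ on which FedNAG, started at rest, stays forever at the level of our upper bound (Theorem 3).
3. We optimize the parameters and obtain the round complexities in Table 1 (Theorem 4).

The proof also yields a better algorithm, FedNAG-A, with the same gradient and communication costs per round.

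**Table 1.** Rounds needed, omitting a logarithmic factor. The $\Theta$ entries hold in the range of Theorem 4.

| Algorithm | Rounds | Source |
|---|---|---|
| NAG, one step per round | $O(\sqrt\kappa)$ | [3] |
| FedAc, identical losses only | $O(1+\sqrt{\kappa/\tau})$ | [10] |
| FedAvg | $\Theta(\kappa/\tau+\zeta)$ | Theorem 4 |
| FedNAG | $\Theta(\sqrt\kappa/\tau+\zeta+\min\{\sqrt{\kappa\zeta}/\tau,\tau\zeta\})$ | Theorem 4 |
| FedNAG-A | $O(1+\sqrt\kappa/\tau+\zeta)$ | Theorem 4 |

## 2 Related Works

### 2.1 Federated Learning Algorithms

FedAvg was analyzed under bounded gradient divergence in [4] and, more sharply, by Woodworth, Patel and Srebro [5]. The strongly convex bound of [5] has heterogeneity term $\tilde O(\beta\delta^2/(\mu^2K^2))$, which corresponds to $K\approx\sqrt{\kappa\zeta}$ rounds. Recent refinements use Hessian similarity [6]. Other methods save communication through control variates [7] or proximal subproblems [8]. Our lower bounds concern FedNAG and FedAvg, and do not apply to those methods.

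### 2.2 Momentum in Machine Learning

The one-step potential inequalities in Lemma 1 are classical in form; see [9]. Exponential instability of NAG was proved by Yuan and Ma [10] and by Attia and Koren [11]. Our lower bound exploits the same phenomenon.

We borrow two further tools. Goujaud, Taylor and Dieuleveut [12] used roots-of-unity cycles to show that the heavy-ball method does not accelerate. Taylor, Hendrickx and Glineur [13] showed how to interpolate data by a smooth convex function. NAG with our parameters has no cycles of its own, so here the cycle must be powered by aggregation. Averaging iterates, as FedNAG-A does, is also an old device [14].

### 2.3 Momentum in Federated Learning

Momentum averaging appears in [1], [15], [16], and Nesterov FedAvg is studied in [17]. These works do not obtain an accelerated rate. The comparison with FedAvg in [1, Theorem 4] needs a constant $\alpha$ to be positive as $\eta\to0$. As defined there, $\alpha\le\eta(1+\gamma)-(1-\beta\eta(1+\gamma))/2$, which is negative for small $\eta$. We use no result of [1].

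The closest positive result is FedAc [10]. Its optimization error decays like $\exp(-\sqrt{\mu TK/\beta})$ when $\tau\le\kappa$, and it assumes identical losses. It also handles gradient noise, which we do not. Momentum at the aggregator accelerates in the number of rounds but not in the number of local steps [18].

## 3 System Model and Preliminaries

### 3.1 Overview

Worker $i$ has loss $F_i:\mathbb R^d\to\mathbb R$ and weight $D_i/D$, where $D=\sum_iD_i$. We write $\mathbb E_i$ for the weighted average over workers. The global loss $F=\mathbb E_iF_i$ has a minimizer $w^*$, and $F^*=F(w^*)$. An *instance* consists of losses and a starting point such that:

1. Each $F_i$ is $\beta$-smooth and $\mu$-strongly convex, where $\mu\ge0$.
2. $\|\nabla F_i(w)-\nabla F(w)\|\le\delta_i$ for all $w$, and $\mathbb E_i\delta_i^2\le\delta^2$.
3. $F(w(0))-F^*\le\Delta$.

Unlike [1], we do not assume Lipschitz losses, and we use the root mean square of the $\delta_i$ rather than their mean. Gradients are exact and all workers participate. The letters $c,C$ denote positive absolute constants that may change from line to line.

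### 3.2 Algorithm

There are $K$ rounds of $\tau$ steps, and $T=K\tau$. All workers start at $w(0)$ with $v(0)=0$.

**Local updates.** With $g_i(t)=\nabla F_i(w_i(t))$,

$$v_i(t+1)=\gamma v_i(t)-\eta g_i(t),\qquad w_i(t+1)=w_i(t)+\gamma v_i(t+1)-\eta g_i(t).\tag{1}$$

**Global aggregation.** After round $k$, every worker's state is replaced by a common state $(w(k\tau),v(k\tau))$.

- In **FedNAG** [1], it is the $\mathbb E_i$-average of the last local states. FedAvg is the case $\gamma=0$.
- In **FedNAG-A**, each worker uploads the mean of the $\tau$ states $(w_i,v_i)$ that it computed in the round. The common state is the $\mathbb E_i$-average of these means.

As in [1], the output $w^{\mathrm f}$ minimizes $F$ among $w(\tau),\dots,w(K\tau)$.

### 3.3 Preliminary Analysis

**Parameters.** Define

$$\theta=\frac1{1-\gamma},\qquad a=\eta\theta,\qquad\lambda=a\tau,\qquad M=a(\theta+\tau).$$

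Here $\theta$ is the memory length, $a$ the effective step size, and $\lambda$ the effective step size of a round.

**Definition 1.** The pair $(\eta,\gamma)$ is *admissible* if $0<\eta\le1/(2\beta)$, $0\le\gamma<1$, and $\gamma$ is at most Nesterov's value $(1-\sqrt{\eta\mu})/(1+\sqrt{\eta\mu})$.

The last condition is void when $\mu=0$. It is equivalent to $\eta\mu(2\theta-1)^2\le1$, and so implies $\eta\mu\theta^2\le1$.

**Error floors.** For FedNAG and FedNAG-A respectively, define

$$\mathcal E=\eta(\theta+\tau)\min\{\theta,\tau^2\}\,\delta^2,\qquad\mathcal E_{\mathrm A}=\eta(\theta+\tau)\min\{\theta,\tau\}\,\delta^2\le2\lambda\delta^2.$$

**Potentials.** Put $x=w-\gamma v$. This change of variables is linear, so it commutes with averaging. A step of (1) becomes $x^+=w-\eta g=x+v^+$. For $G=F$ or $G=F_i$, define

$$H_G=G(x)-G(w^*)+\frac{\|v\|^2}{2\eta},$$

$$Z_G=a(\theta-1)\big(G(x)-G(w^*)\big)+\tfrac12\|x+(\theta-1)v-w^*\|^2,\qquad V_G=Z_G+6MH_G.$$

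All three are convex in $(x,v)$, and they are nonnegative when $G=F$. Let $H_k$ and $V_k$ be the values of $H_F$ and $V_F$ after $k$ rounds.

## 4 Convergence Analysis of FedNAG

We first bound the change of the potential in one round. We then bound the loss from above and from below.

### 4.1 Bounding $V_{k+1}$

**Theorem 1.** *Let $(\eta,\gamma)$ be admissible and $\mu\lambda\le1$. Then FedNAG satisfies*

$$V_{k+1}\le\Big(1-\frac{\mu\lambda}{72}\Big)V_k-\frac\lambda4H_k+98\lambda\mathcal E.\tag{2}$$

*FedNAG-A satisfies (2) with $\mathcal E_{\mathrm A}$ in place of $\mathcal E$.*

*Proof.* See Appendix A. ∎

### 4.2 Bounding $F(w^{\mathrm f})-F^*$ from Above

**Theorem 2.** *Under the conditions of Theorem 1, FedNAG satisfies*

$$F(w^{\mathrm f})-F^*\le\frac{4\|w(0)-w^*\|^2+56M\Delta}{\lambda K}\,e^{-\mu\lambda K/144}+1568\,\mathcal E.\tag{3}$$

*FedNAG-A satisfies (3) with $\mathcal E_{\mathrm A}$ in place of $\mathcal E$.*

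*Proof.* See Appendix B. ∎

Three observations follow.

① **Full acceleration.** Take $\eta=1/(2\beta)$, Nesterov's momentum, and $\tau\le\sqrt\kappa$. The first term of (3) then decays like $\exp(-cT/\sqrt\kappa)$, the rate of $T$ centralized NAG steps.

② **Effect of $\tau$.** The floor is polynomial in $\tau$ and quadratic in $\delta$. The bound needs no stability condition such as $\eta\beta\tau^2\le1$.

③ **Why time averaging helps.** Aggregation removes the kinetic energy of the workers' disagreement. In FedNAG the workers can separate quickly in mid-round and slow down just before uploading, so that little is removed. FedNAG-A is credited with the disagreement at every step. Stopping at a common, uniformly random step gives the same bound in expectation, by the same proof.

### 4.3 Bounding $F(w^{\mathrm f})-F^*$ from Below

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\beta\ge4\mu$ and $\tau\ge2$, let $(\eta,\gamma)$ be admissible, and suppose that*

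$$\beta\eta\tau\min\{\theta,\tau\}\ge C_0\ln^2\tau.\tag{4}$$

*For all $\delta,\Delta>0$ there is an instance with two equally weighted workers and $d\le4$ on which FedNAG satisfies*

$$F(w(k\tau))-F^*\ge c\min\{\mathcal E,\ \delta^2/\mu,\ \Delta\}\qquad\text{for every }k\ge1.$$

*The term $\delta^2/\mu$ is omitted when $\mu=0$.*

*Proof.* See Appendix D. ∎

① **Tightness.** If $\mu\lambda\le1$, then $\mathcal E\le M\delta^2\le2\delta^2/\mu$. So under (4), and for $\Delta\ge\mathcal E$, the worst-case floor is $\Theta(\mathcal E)$.

② **Three regimes.** The floor has order $a\tau\delta^2$ for $\theta\le\tau$, order $a\theta\delta^2$ for $\tau\le\theta\le\tau^2$, and order $a\tau^2\delta^2$ for $\theta\ge\tau^2$. At a fixed effective step size, momentum is therefore free until its memory outlasts a round.

③ **Resonance.** For $\theta\gg\tau$, the two hard losses differ only by a linear function, so Hessian similarity does not help. Shared curvature amplifies the small initial separation of the workers. The heterogeneous force then does work over a long distance. Aggregation resets the separation, and the work stays in a common circular motion.

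## 5 Comparison between FedAvg and FedNAG

Let $\mu>0$, and define

$$\kappa=\frac\beta\mu,\qquad\zeta=\frac{\delta^2}{\mu\varepsilon},\qquad\mathcal K=\frac{\sqrt\kappa}\tau+\zeta+\min\Big\{\frac{\sqrt{\kappa\zeta}}\tau,\ \tau\zeta\Big\}.$$

Let $K_{\mathrm{NAG}}$ be the least $K$ for which some admissible pair makes FedNAG achieve $F(w^{\mathrm f})-F^*\le\varepsilon$ on every instance. Define $K_{\mathrm{Avg}}$ for FedAvg and $K_{\mathrm A}$ for FedNAG-A in the same way.

**Theorem 4.** *There is an absolute constant $C_2$ such that the following holds for $\tau\ge2$ and $\Delta\ge C_2\varepsilon$. With $\ell=\ln(\Delta/\varepsilon)$,*

$$K_{\mathrm{NAG}}\le C(1+\mathcal K)\ell,\qquad K_{\mathrm{Avg}}\le C\Big(1+\frac\kappa\tau+\zeta\Big)\ell,\qquad K_{\mathrm A}\le C\Big(1+\frac{\sqrt\kappa}\tau+\zeta\Big)\ell.$$

*If moreover $C_2\le\mathcal K\le\sqrt\kappa/\ln\tau$, then*

$$K_{\mathrm{NAG}}=\Theta(\mathcal K\ell),\qquad K_{\mathrm{Avg}}=\Theta\big((\kappa/\tau+\zeta)\ell\big).$$

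*Proof.* See Appendix E. ∎

① **The range.** One NAG step per round needs $O(\sqrt\kappa\,\ell)$ rounds for every $\delta$. If $\mathcal K>\sqrt\kappa/\ln\tau\ge C_2$, applying the theorem with a smaller $\delta$ gives $K_{\mathrm{NAG}}\ge c\sqrt\kappa\,\ell/\ln\tau$. So above the stated range, local steps improve on that baseline bound by at most $O(\ln\tau)$.

② **When momentum helps.** In the stated range and for large $\kappa$, FedNAG beats FedAvg by more than a constant factor exactly when $\zeta\ll\kappa/\tau$. Equivalently, $\tau\delta^2\ll\beta\varepsilon$.

③ **Polynomial separations.** Take $\tau=\zeta=n$ and $\kappa=n^4$. Apart from the factor $\ell$, FedAvg needs $\Theta(n^3)$ rounds and the one-step baseline needs $O(n^2)$. FedNAG needs $\Theta(n^{3/2})$, and FedNAG-A needs $O(n)$.

④ **Convex losses.** Let $\mu=0$ and $\|w(0)-w^*\|\le R$. Adding $\frac{\varepsilon}{2R^2}\|w-w(0)\|^2$ to every loss preserves $\delta$ and costs at most $\varepsilon/2$ in accuracy. For $K$ at least logarithmically large, Theorem 4 then gives FedNAG the error

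$$\tilde O\Big(\frac{\beta R^2}{T^2}+\frac{\delta R}{\sqrt K}+\frac{(\beta\delta^2R^4)^{1/3}}{T^{2/3}}\Big).$$

For FedNAG-A the last term is absent. By comparison, the first term is $\beta R^2/T$ in [5] and $\beta R^2/(TK)$ in [10].

## 6 Conclusion

Instability does not prevent local Nesterov momentum from accelerating FL at the full centralized rate. Its cost is a resonance term, whose order we have determined and which time averaging removes. The results are worst-case statements for exact gradients and constant admissible parameters. We have not proved a matching lower bound for FedNAG-A. Gradient noise, time-varying parameters, and momentum above Nesterov's value are not covered.

## Appendix A: Proof of Theorem 1

Symbols introduced inside a proof are local to it. We first bound one local step. We then sum over the round, account for aggregation, and bound the resulting error.

**Lemma 1.** *One step of (1) on $G=F_i$, with $g=\nabla G(w)$, satisfies*

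$$H_G^+\le H_G-\frac{\|v\|^2}{2a}-\frac\eta4\|g\|^2,\qquad Z_G^+\le Z_G-a\big(G(x^+)-G(w^*)\big)-\frac{a\mu}2\|w-w^*\|^2.$$

*Proof.* Smoothness, $\eta\beta\le1/2$ and strong convexity give, for every $y$,

$$G(x^+)\le G(y)+\langle g,w-y\rangle-\frac\mu2\|w-y\|^2-\frac{3\eta}4\|g\|^2.\tag{5}$$

For the first claim, take $y=x$ and add

$$\frac{\|v^+\|^2}{2\eta}=\frac{\gamma^2\|v\|^2}{2\eta}-\gamma\langle g,v\rangle+\frac\eta2\|g\|^2.$$

Then use $1-\gamma^2\ge1/\theta$.

For the second, put $z=x+(\theta-1)v$. Then $z^+=z-ag$ and $z=w+(\theta-1)(w-x)$. Hence

$$\tfrac12\|z^+-w^*\|^2-\tfrac12\|z-w^*\|^2=-a\langle g,w-w^*\rangle-a(\theta-1)\langle g,w-x\rangle+\tfrac{a^2}2\|g\|^2.$$

Add $a$ times (5) at $y=w^*$ and $a(\theta-1)$ times (5) at $y=x$. The inner products cancel, and $\|g\|^2$ has coefficient $-a^2/4$. ∎

### A.1 Bounding the Local Potentials

Count time from the start of the round. Let $(x,v)$ be the common initial state, and let $H,Z,V$ be its potentials for $F$. These equal the averages of its potentials for the $F_i$.

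Fix $1\le n\le\tau$ and put $\Gamma_n=H-\mathbb E_iH_{F_i}(n)$. By Lemma 1,

$$\Gamma_n\ge\sum_{t=0}^{n-1}\mathbb E_i\Big[\frac{\|v_i(t)\|^2}{2a}+\frac\eta4\|g_i(t)\|^2\Big]\ge\frac1{8a}\sum_{t=1}^n\mathbb E_i\|v_i(t)\|^2.\tag{6}$$

The last step uses $\|v^+\|^2\le2\|v\|^2+2\eta^2\|g\|^2$ and $\eta\le a$.

Each $H_{F_i}(t)$ is nonincreasing, so $\mathbb E_iH_{F_i}(t)\ge H-\Gamma_n$ for $t\le n$. Subtracting the kinetic terms and using (6),

$$a\sum_{t=1}^n\mathbb E_i\big[F_i(x_i(t))-F_i(w^*)\big]\ge anH-(\lambda+4a\theta)\Gamma_n.$$

For $t<n$ we have $\|w_i(t)-x\|\le2\sum_{l<n}\|v_i(l)\|$. By Cauchy–Schwarz and (6), $\mathbb E_i\|w_i(t)-x\|^2\le8\lambda\Gamma_n$. Since $\mu\lambda\le1$,

$$\frac{a\mu}2\sum_{t<n}\mathbb E_i\|w_i(t)-w^*\|^2\ge\frac{an\mu}4\|x-w^*\|^2-4\lambda\Gamma_n.$$

Put $P=H+\frac\mu4\|x-w^*\|^2$. Summing the second inequality of Lemma 1 gives $\mathbb E_iZ_{F_i}(n)\le Z-anP+5M\Gamma_n$. Therefore

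$$\mathbb E_iV_{F_i}(n)\le V-anP-M\Gamma_n.\tag{7}$$

### A.2 Bounding the Effect of Aggregation

Let bars denote $\mathbb E_i$-averages, and put $\sigma_t^2=\mathbb E_i\|v_i(t)-\bar v(t)\|^2$. At time $n$, convexity and $\mathbb E_i(\bar x-x_i)=0$ give

$$F(\bar x)-\mathbb E_iF_i(x_i)\le\mathbb E_i\langle\nabla F_i(\bar x)-\nabla F(\bar x),\bar x-x_i\rangle\le\delta\sum_{t=1}^n\sigma_t.$$

The last step uses $x_i(n)-\bar x(n)=\sum_{t=1}^n(v_i(t)-\bar v(t))$.

The loss has coefficient at most $7M$ in $V$. Averaging does not increase the squared norm in $Z$, and it lowers the mean of $\|v_i(n)\|^2$ by exactly $\sigma_n^2$. With (7),

$$V_F(\bar x(n),\bar v(n))\le V-anP+MX_n,\qquad X_n=7\delta\sum_{t=1}^n\sigma_t-\Gamma_n-\frac{3\sigma_n^2}\eta.\tag{8}$$

### A.3 Bounding $X_n$

First, (6) gives

$$X_n\le\sum_{t=1}^n\Big(7\delta\sigma_t-\frac{\sigma_t^2}{8a}\Big)\le98\,\eta\theta\tau\delta^2.$$

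Second, put $G_l^2=\mathbb E_i\|g_i(l)\|^2$. The initial momentum is common, so $\sigma_t\le\eta\sum_{l<n}G_l$ for $t\le n$. By (6),

$$X_n\le\sum_{l<n}\Big(7\delta\eta\tau G_l-\frac\eta4G_l^2\Big)\le49\,\eta\tau^3\delta^2.$$

These two bounds give $MX_\tau\le98\lambda\mathcal E$.

Third, averaging over $n$ and dropping $\Gamma_n\ge0$,

$$\frac1\tau\sum_{n=1}^\tau X_n\le\sum_{t=1}^\tau\Big(7\delta\sigma_t-\frac{3\sigma_t^2}{\eta\tau}\Big)\le5\,\eta\tau^2\delta^2.$$

Together with the first bound, this gives $\frac M\tau\sum_nX_n\le98\lambda\mathcal E_{\mathrm A}$.

For FedNAG, take $n=\tau$ in (8). For FedNAG-A, average (8) over $n$ and use convexity of $V_F$. In both cases the potential falls by at least $\lambda P/2$, up to the stated error.

Finally,

$$V\le7MH+\|x-w^*\|^2+\theta^2\|v\|^2\le9MH+\|x-w^*\|^2.$$

Since $\mu M=\eta\mu\theta^2+\mu\lambda\le2$, we get $P\ge H/2+\mu V/36$. This proves (2). ∎

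## Appendix B: Proof of Theorem 2

Put $q=1-\mu\lambda/72$ and $\Sigma=\sum_{k=1}^Kq^{-k-1}$. Multiply (2) by $q^{-k-1}$ and sum over $0\le k\le K$. The extra round is used only in the analysis. We obtain

$$\frac{\lambda\Sigma}4\min_{1\le k\le K}H_k\le V_0+196\lambda\Sigma\,\mathcal E.$$

The AM–GM inequality gives $\Sigma\ge Kq^{-K/2}\ge Ke^{\mu\lambda K/144}$. Also $V_0\le7M\Delta+\frac12\|w(0)-w^*\|^2$. By smoothness, every state satisfies

$$F(x+\gamma v)-F^*\le F(x)-F^*+\frac{\|\nabla F(x)\|^2}{2\beta}+\beta\|v\|^2\le2H_F.$$

These inequalities give (3). The proof for FedNAG-A is identical. ∎

## Appendix C: NAG on a Scalar Quadratic

Put $c_j=1+\gamma+\dots+\gamma^j$ for $j\ge1$, and $c_j=0$ for $j\le0$. Any run of (1) from rest satisfies

$$w(t)=w(0)-\eta\sum_{s<t}c_{t-s}\,g(s),\qquad v(t)=-\eta\sum_{s<t}\gamma^{t-1-s}g(s).\tag{9}$$

**Lemma 2.** *Let $\nu\ge0$ satisfy $\eta\nu\le1/2$ and $\eta\nu(2\theta-1)^2\le1$. Put $p=1-\eta\nu$.*

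*(a) The polynomial $X^2-p(1+\gamma)X+p\gamma$ has real roots $0\le\rho_2\le\rho_1\le1$, and $\frac1{2\theta}\le1-\rho_2\le\frac3\theta$.*

*Now let $\nu>0$, and run (1) from rest with gradients $\nu w(t)-f_t$.*

*(b) If $w(0)=0$, then $w(t)=\sum_{j=1}^th_jf_{t-j}$, where $h_j\ge0$ and $\sum_{j\ge1}h_j=1/\nu$.*

*(c) If $f\equiv0$ and $w(0)=1$, then $w(t)\ge e^{-4a\nu t}$.*

*Proof.* (a) The hypothesis says that $p(1+\gamma)^2\ge4\gamma$. So the roots are real and nonnegative, and $\rho_2\le(1+\gamma)/2=1-1/(2\theta)$. From $(1-\rho_1)(1-\rho_2)=\eta\nu$ we get $0\le1-\rho_1\le2a\nu$. Hence $1-\rho_2\le2-p(1+\gamma)\le3/\theta$.

We also record that $\rho_2=p\gamma/\rho_1\ge\gamma/(1+\gamma)$, because $\rho_1\le p(1+\gamma)$.

(b) For $t\ge1$,

$$w(t+1)=p(1+\gamma)w(t)-p\gamma w(t-1)+\eta\big((1+\gamma)f_t-\gamma f_{t-1}\big).$$

Together with $w(1)=\eta(1+\gamma)f_0$, this gives

$$\sum_jh_jX^j=\frac{\eta X}{1-\rho_1X}\cdot\frac{1+\gamma-\gamma X}{1-\rho_2X}.$$

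Both factors have nonnegative coefficients, since $(1+\gamma)\rho_2\ge\gamma$. The value at $X=1$ is $1/\nu$.

(c) We have $w(t+1)-\rho_1w(t)=\rho_2^t(w(1)-\rho_1)$, and

$$w(1)-\rho_1=\eta\nu\Big(\frac1{1-\rho_2}-1-\gamma\Big)\ge0.$$

Thus $w(t)\ge\rho_1^t$. Since $\rho_1\ge p/2\ge1/4$, we have $\rho_1\ge e^{-2(1-\rho_1)}\ge e^{-4a\nu}$. ∎

## Appendix D: Proof of Theorem 3

We use four absolute constants, fixed in this order: a small $\alpha$, a large $m$, a large $C_1$, and a large $C_0$. Since $\beta\eta\le1/2$, condition (4) forces $\tau\ge C_1$.

Section D.1 treats $\theta\le C_1\tau$. The case $\theta>C_1\tau$ has four steps. We (1) design a scalar motion that extracts work from heterogeneity, (2) match this work to the losses of a circular orbit, (3) realize both motions by one convex function, and (4) launch the orbit from rest.

### D.1 Short Memory: $\theta\le C_1\tau$

Take $\nu=\max\{\mu,1/(4C_1\lambda)\}$. Then $3\nu\le\beta$ by (4) and $\beta\ge4\mu$, and Lemma 2 applies. Put $S_t=h_1+\dots+h_t$ and $n=\lfloor\tau/2\rfloor$.

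We claim that $\nu S_n\ge c$. The nondecreasing sequence $S_t$ is the response to $f\equiv1$. If $\nu S_n\le1/2$, its first $n$ gradients are at most $-1/2$. By (9) and $c_j\ge\frac12\min\{j,\theta\}$, we then have $S_n\ge c\eta\tau\min\{\tau,\theta\}\ge c\lambda/C_1$. The claim follows.

Let $b=\delta S_n/4$, so that $\nu b\le\delta/4$. Let $B$ be the convex function with $B(0)=0$ and $B'(w)=\nu\max\{-b,\min\{w,0\}\}$. Define

$$F_1(w)=\frac\nu2w^2-\delta w,\qquad F_2(w)=\frac\nu2w^2+\delta w+2B(w),\qquad w(0)=0.$$

This is an instance, and $F(w)-F^*\ge\nu w^2/2$.

Put $f_t=-B'(w_2(t))\in[0,\nu b]$. The mean $\bar w$ follows (1) with gradients $\nu\bar w-f_t$, and aggregation does not change it. By Lemma 2(b), $0\le\bar w\le b$ at all times.

The half-difference $u=(w_1-w_2)/2$ restarts from rest at $0$ in each round. Its gradients are $\nu u-(\delta-f_t)$. At steps $n,\dots,\tau-1$ of a round, we therefore have $u\ge\delta S_n/2=2b$. At these steps $w_2=\bar w-u\le-b$, so $f_t=\nu b$.

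Lemma 2(b) now gives $w(k\tau)\ge\nu bS_n$ for all $k\ge1$. Hence

$$F(w(k\tau))-F^*\ge\frac{(\nu S_n)^4\delta^2}{32\nu}\ge c\,\delta^2\min\{\lambda,1/\mu\}.$$

Since $\mathcal E\le(C_1+1)\lambda\delta^2$, this case is proved. Starting at the minimizer is inessential: one may append a common quadratic coordinate with initial gap $\Delta$.

### D.2 Extracting Work from Heterogeneity

From now on $\theta>C_1\tau$. Until the final rescaling, $c$, $C$ and $O(\cdot)$ do not depend on $\alpha,m,C_1,C_0$. Put

$$\Lambda_0=\min\{\theta/\tau,\ \tau\}\ge C_1.$$

Admissibility gives $\eta\mu\tau^2\le\Lambda_0^{-2}$. Choose an even $J\ge2$ such that $\Lambda=8^J$ lies in $[\alpha\Lambda_0/64,\ \alpha\Lambda_0]$. Then $J\le\ln\tau$.

**Lemma 3.** *Let $\delta'>0$ and $U=\delta'\eta\tau^2\Lambda$. There are numbers $q_0,\dots,q_{\tau-1}$, proportional to $\delta'$, such that the run $u_t$ of (1) from rest at $0$ with gradients $\mu u_t+q_t-\delta'$ satisfies:*

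*(a) $q_t=0$ unless $0.89\tau\le t\le0.94\tau$;*

*(b) $q_tu_t\ge0$ and $|q_t|\le\frac\beta4|u_t|$;*

*(c) $|u_{t+1}-u_t|\le CU/\tau$ and $|q_{t+1}-q_t|\le CU/(\eta\tau^3)$;*

*(d) $W:=\sum_{t<\tau}|q_t|\,(|u_{t+1}|-|u_t|)\ge\delta'U/3$.*

*Proof.* **Construction.** Fix a smooth nonincreasing $\chi$ on $[0,1]$ that equals $1$ near $0$ and $-8$ near $1$. We require $\chi\chi''\le0$ everywhere, and $\chi''=0$ wherever $|\chi|\le1/2$. Slightly mollifying the two corners of a linear ramp gives such a function.

We use $J$ consecutive stages, each of which multiplies the displacement by $-8$. Set

$$t_1=0.9\tau,\qquad t_{j+1}=t_j+n_j,\qquad n_j=\frac\tau{100}\Big(2^{j-J}+\frac1J\Big),\qquad A_j=8^{j-1}\,\frac{\eta\delta't_1^2}2.$$

Then $t_{J+1}\le0.93\tau$ and $\Lambda A_1=0.405\,U$. Define

$$\psi(t)=(-1)^{j-1}A_j\,\chi\big((t-t_j)/n_j\big)\qquad\text{on }[t_j,t_{j+1}],$$

with $\psi=A_1$ before $t_1$ and $\psi=\Lambda A_1$ after $t_{J+1}$. This function is smooth on $\mathbb R$. The two summands in $n_j$ give, for $0\le k\le3$,

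$$|\psi^{(k)}|\le CU/\tau^k\ \text{ on }\mathbb R,\qquad|\psi^{(k)}|\le CA_j(J/\tau)^k\ \text{ on }(-\infty,t_{j+1}+2].\tag{10}$$

Let

$$q_t=-\big(\psi(t+1)-2\psi(t)+\psi(t-1)\big)/\eta.$$

This gives (a), the second part of (c), and $|q_t|\le CU/(\eta\tau^2)$.

**The trajectory.** Put $\tilde\psi=\psi-A_1$. The second differences $c_{j+1}-2c_j+c_{j-1}$ equal $1+\gamma$ at $j=0$, $\gamma^2-\gamma-1$ at $j=1$, and $-\gamma^j/\theta$ at $j\ge2$. Summing (9) by parts gives

$$u_t=\tilde\psi(t)+\tfrac12\eta\delta't^2+r_t,\tag{11}$$

where

$$r_t=\tilde\psi(t)-\tilde\psi(t-1)-\frac1\theta\sum_{j\ge0}\gamma^j\tilde\psi(t-j)+\eta\delta'\Big(\sum_{j=1}^tc_j-\frac{t^2}2\Big)-\eta\mu\sum_{s<t}c_{t-s}u_s.$$

For $1\le j\le\tau$ we have $c_j=j+O(1+j^2/\theta)=j+O(\tau/\Lambda_0)$. Hence for $t\le t_{j+1}+2$, and for all $t\le\tau$ when $j=J$,

$$|r_t|\le CA_j\Big(\frac J\tau+\frac1{\Lambda_0}\Big)+\frac2{\Lambda_0^2}\max_{s<t}|u_s|.$$

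Induction on $t$ gives $|u_t|\le CA_j$ on this range. It follows that $|r_t|\le A_j/10$ when $C_1$ is large. Differencing the formula for $r_t$ gives

$$|r_{t+1}-r_t|\le CU\Big(\frac1{\tau^2}+\frac1\theta+\frac1{\tau\Lambda_0}+\eta\mu\tau\Big)\le\frac{CU}{\tau\Lambda_0}.\tag{12}$$

Equations (10)–(12) prove the first part of (c).

**Signs.** Suppose $q_t\ne0$. Then $\psi''\ne0$ at some point of $(t-1,t+1)$, say in stage $j$. At that point $|\psi|\ge A_j/2$. By (10), $\psi$ has constant sign on $[t-1,t+1]$, and $|\psi|\ge0.4A_j$ there. Since $\psi\psi''\le0$, the number $q_t$ has the sign of $\psi(t)$.

Also $t_1-1\le t\le0.93\tau+1$, so $|\frac12\eta\delta't^2-A_1|\le A_1/10$. By (11), $u_t$ has the sign of $\psi(t)$, and $|u_t|\ge A_j/5$. Finally, (10) gives $|q_t|\le CA_j\ln^2\tau/(\eta\tau^2)$. Now (4) gives (b).

**Work.** By (b), $W\ge\sum_tq_t(u_{t+1}-u_t)$. Insert the three terms of (11). Summation by parts gives

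$$\sum_tq_t\big(\psi(t+1)-\psi(t)\big)=-\frac\eta2\sum_tq_t^2,\qquad\sum_tq_t\,\eta\delta'\big(t+\tfrac12\big)=\delta'(\Lambda-1)A_1.$$

The first sum is $O(U^2/(\eta\tau^3))$. By (12), the contribution of $r_t$ is $O(U^2/(\eta\tau^2\Lambda_0))$. Both are $O(\alpha\delta'U)$. Since $(\Lambda-1)A_1\ge0.39\,U$, part (d) follows for small $\alpha$. ∎

### D.3 The Circular Orbit

Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\omega=\frac{2\pi}{\tau\lceil\sqrt\theta/\tau\rceil},\qquad y_t=e^{\mathrm i\omega t},\qquad S=\frac{\omega^2}\eta.$$

The period of $y_t$ is a multiple of $\tau$, and $\pi\le\omega\max\{\tau,\sqrt\theta\}\le2\pi$. Consequently

$$\omega\tau\le2\pi,\qquad\frac{\Lambda_0}{\theta\tau}\le\omega^2\le\frac{4\pi^2}\theta,\qquad\omega\theta\ge\Lambda_0.\tag{13}$$

Define $z\in\mathbb C$ by $1-\eta z=e^{\mathrm i\omega}/(1+\gamma-\gamma e^{-\mathrm i\omega})$. Put $x_t=(1-\eta z)y_{t-1}$ and $v_t=x_t-x_{t-1}$. Then $y_t=x_t+\gamma v_t$. So $(y_t,v_t)$ solves (1) with gradients $zy_t$, and $|v_t|\le\omega$. Explicitly,

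$$\eta z=\frac{(1+\gamma)(1-\cos\omega)-\mathrm i(1-\gamma)\sin\omega}{1+\gamma(1-\cos\omega)+\mathrm i\gamma\sin\omega}.$$

Write $z-\mu=k_1-\mathrm ik_2$. By (13) and $\eta\mu\le\theta^{-2}$,

$$k_1=S\big(1+O(1/\Lambda_0)\big),\qquad0<k_2=\frac{\sin\omega\,[1-\gamma+2\gamma(1-\cos\omega)]}{\eta\,|1+\gamma-\gamma e^{-\mathrm i\omega}|^2}\le\frac{CS}{\omega\theta}\le\frac{CS}{\Lambda_0}.\tag{14}$$

The work $W$ in Lemma 3 is a positive multiple of $\delta'^2$. Choose $\delta'$ so that

$$W=k_2\omega\tau.$$

Then $\delta'U\le3W\le CS\tau/\theta$. Using $U=\delta'\eta\tau^2\Lambda$ and (13), we obtain

$$\delta'^2\le\frac{CS}{\alpha\,\eta\theta\tau\Lambda_0},\qquad\frac{U^2}{\eta\tau^4}\le C\alpha S\omega^2.\tag{15}$$

### D.4 Convex Interpolation

Extend $U_t=|u_t|$ and $Q_t=|q_t|$ from $0\le t<\tau$ to $\tau$-periodic sequences on $\mathbb Z$. Define

$$\Psi_0=0,\qquad\Psi_{t+1}-\Psi_t=Q_t(U_{t+1}-U_t),\qquad\varphi_t=\Psi_t-k_2\omega t.$$

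Since $Q_{\tau-1}=0$, we have $\Psi_{t+\tau}=\Psi_t+W$. Thus $\varphi_t$ is $\tau$-periodic, and $\varphi_0=0$. Consider the finitely many points and gradients

$$p_t^\pm=(y_t,\ \pm U_t),\qquad G_t^\pm=\big((z-\mu)y_t,\ \pm Q_t\big).$$

**Lemma 4.** *There is a convex, $\frac\beta4$-smooth function $\Phi(y,u)$, even in $u$, with $\Phi(p_t^\pm)=\varphi_t$ and $\nabla\Phi(p_t^\pm)=G_t^\pm$. It attains its minimum, and*

$$\|\nabla_y\Phi\|\le2S,\qquad-CS\le\min\Phi\le\Phi(0,0)\le-S/2.$$

*Proof.* **A defect bound.** Put $j=s-t$ and $R_{s,t}=\Psi_s-\Psi_t-Q_t(U_s-U_t)$. Up to sign, $R_{s,t}$ is the sum of $(Q_l-Q_t)(U_{l+1}-U_l)$ over $\min\{s,t\}\le l<\max\{s,t\}$.

By Lemma 3, $|Q_l-Q_t|\le CU|j|/(\eta\tau^3)$. Also $|U_{l+1}-U_l|\le CU/\tau$, except when $l\equiv-1\pmod\tau$, where the bound is $CU$. An exceptional term vanishes unless $Q_t\ne0$. In that case $|j|\ge\tau/20$ by Lemma 3(a), so there are at most $21|j|/\tau$ exceptional terms. By (15),

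$$|R_{s,t}|\le\frac{CU^2j^2}{\eta\tau^4}\le C\alpha S\omega^2j^2.\tag{16}$$

Taking $t=0$ and $0\le s<\tau$ shows that $-CS\le\varphi_s\le C\alpha S$.

**The interpolation inequalities.** We claim that for all $s,t$ and all choices of signs,

$$\varphi_s-\varphi_t-\langle G_t,p_s-p_t\rangle\ge\frac2\beta\|G_s-G_t\|^2.\tag{17}$$

By periodicity we may assume $|\omega j|\le\pi$. For equal signs, the left side is

$$k_1(1-\cos\omega j)+k_2(\sin\omega j-\omega j)+R_{s,t}\ge S\omega^2j^2/6.$$

Here we used (14), (16), and the bounds $1-\cos x\ge2x^2/\pi^2$ and $|\sin x-x|\le x^2$ for $|x|\le\pi$. The right side is at most

$$\frac C\beta\Big(S^2\omega^2+\frac{U^2}{\eta^2\tau^6}\Big)j^2\le\frac{CS\omega^2j^2}{\beta\eta\tau^2}.$$

So (4) gives (17) for equal signs.

Changing to opposite signs adds $2Q_tU_s$ to the left side and $8Q_sQ_t/\beta$ to the right. By Lemma 3(b), (17) still holds.

**The function.** We use the interpolation of [13] in explicit form. Put

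$$L_t^\pm(p)=\varphi_t+\langle G_t^\pm,p-p_t^\pm\rangle+\frac2\beta\|G_t^\pm\|^2,\qquad\Phi(p)=\min_{p'}\Big[\max_{t,\pm}L_t^\pm(p')+\frac\beta8\|p-p'\|^2\Big].$$

This Moreau envelope is convex, $\frac\beta4$-smooth and even in $u$. Its gradients lie in the convex hull of the $G_t^\pm$, so $\|\nabla_y\Phi\|\le|z-\mu|\le2S$.

Inequality (17) says that $L_s^\pm$ attains the maximum at $p'=p_s^\pm-4G_s^\pm/\beta$. Hence this $p'$ is the minimizer for $p=p_s^\pm$. This gives the prescribed value and gradient.

By Lemma 3(b), (14) and (4),

$$\Phi(0)\le\max_{t,\pm}L_t^\pm(0)\le C\alpha S-k_1+8S^2/\beta\le-S/2.$$

The $G_t^\pm$ average to zero over a period and both signs. Averaging the tangent planes therefore gives $\Phi\ge\min_t(\varphi_t-k_1-Q_tU_t)\ge-CS$. The polyhedral function $\max L_t^\pm\ge\Phi$ is bounded below, so it attains its minimum. Its envelope $\Phi$ has the same minimizers. ∎

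### D.5 Launching the Orbit from Rest

We add a coordinate $\xi$ and write $Y=(y,\xi)\in\mathbb R^3$. A convex ramp will launch the orbit during the first round. The motion of $\xi$ will keep the iterates off the ramp afterwards.

**The target.** Let $\rho$ be the root $\rho_2$ of Lemma 2(a) for $\nu=\mu$. The sequence $\xi_t=-\xi_*\rho^{t-\tau}$ solves (1) with gradients $\mu\xi_t$. Its momentum at time $\tau$ is $(1-\eta\mu)\xi_*(1-\rho)/\rho^2$. Choose $\xi_*$ so that this equals $m\omega$. Then $m\omega\theta/12\le\xi_*\le4m\omega\theta$. For $t\ge\tau$ and large $m$,

$$\xi_t-\xi_\tau\ge cm\omega\min\{t-\tau,\theta\}\ge\min\{\omega(t-\tau),2\}\ge|y_t-y_\tau|.\tag{18}$$

The target state at time $\tau$ has position $(y_\tau,\xi_\tau)$ and momentum $(v_\tau,m\omega)$.

**Reaching the target.** Let $f_t=1-t^2/\tau^2$. For unknown $Y_0,e\in\mathbb R^3$, run (1) for $\tau$ steps from rest at $(Y,u)=(Y_0,0)$. Use the $u$-gradient $\mu u+\partial_u\Phi-\delta'$ and the $Y$-gradient

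$$R_t-f_te,\qquad R_t=\mu\,\Pi(Y_t)+(\nabla_y\Phi,\,0).$$

Here $\Phi$ is evaluated at the current iterate, and $\Pi$ projects onto the ball of radius $6m\omega\theta$ about $0$. For every $Y_0$ and $e$,

$$\|R_t\|\le6\mu m\omega\theta+2S\le\frac{13\,\omega}{\eta\tau}.$$

By (9), the map from $(Y_0,e)$ to the final $Y$-position and $Y$-momentum is an invertible linear map plus a bounded continuous map. By Brouwer's fixed point theorem it is onto. Fix $(Y_0,e)$ that reaches the target.

Since $\gamma^{\tau+1}\ge1/2$, the number $\sigma=\sum_{t<\tau}\gamma^{\tau-1-t}f_t$ lies in $[\tau/4,\tau]$. The momentum equation in (9) gives $\eta\sigma e=(0,m\omega)+O(\omega)$. Write $e=(e_y,e_\xi)$. For large $m$,

$$|e_y|\le e_\xi,\qquad\frac{cm\omega}{\eta\tau}\le\|e\|\le\frac{Cm\omega}{\eta\tau},\qquad\|R_t\|\le\frac Cm\|e\|.\tag{19}$$

By (9), $Y_{t+1}-Y_t$ is $\eta$ times a linear combination of the vectors $f_se-R_s$ for $s\le t$, with coefficients in $[1/2,2]$. This has two consequences.

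First, $\|Y_t-Y_\tau\|\le Cm\omega\tau\le m\omega\theta$ for $t\le\tau$. As $\|Y_\tau\|\le5m\omega\theta$, the projection $\Pi$ is never active.

Second, $\sum_{s\le t}f_s\ge(t+1)/2$. So the numbers $b_t=\langle e,Y_t\rangle$ satisfy

$$b_{t+1}-b_t\ge\eta\|e\|^2(t+1)\Big(\frac14-\frac Cm\Big)\ge\frac{\eta\|e\|^2(t+1)}8.$$

**The ramp.** Let $B'$ be piecewise linear with $B'(b_t)=-f_t$ for $0\le t\le\tau$, and constant outside $[b_0,b_\tau]$. Normalize $B(b_\tau)=0$. Then $B$ is convex and nonnegative, and it vanishes on $[b_\tau,\infty)$. Since $f_t-f_{t+1}=(2t+1)/\tau^2$, the function $B(\langle e,Y\rangle)$ has smoothness constant at most $16/(\eta\tau^2)\le\beta/4$.

### D.6 The Instance

For $w=(y,\xi,u)\in\mathbb R^4$, define

$$F_\pm(w)=\frac\mu2\|w\|^2+\Phi(y,u)+B(\langle e,Y\rangle)\mp\delta'u,\qquad w(0)=(Y_0,0).$$

Both losses are $\mu$-strongly convex and $\beta$-smooth, and their gradient divergence is $\delta'$. Their mean $F$ attains its minimum. When $\mu=0$, this holds because $\Phi$ does and $B(\langle e,Y\rangle)$ vanishes for large $\xi$.

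**The iterates.** The two workers are mirror images under $u\mapsto-u$. Aggregation therefore resets $u$ and its momentum to zero and changes nothing else. By D.5, the first round ends at the target state.

By (18) and (19), $\langle e,(y_t,\xi_t)\rangle\ge b_\tau$ for all $t\ge\tau$, so the ramp is inactive at these points. Let $j=t\bmod\tau$. By Lemmas 3(b) and 4,

$$\nabla F_+(y_t,\xi_t,u_j)=\big(zy_t,\ \mu\xi_t,\ \mu u_j+q_j-\delta'\big).$$

These are exactly the gradients that generate the three prescribed motions. By induction, $w(k\tau)=(y_{k\tau},\xi_{k\tau},0)$ for every $k\ge1$.

**The gaps.** Write $\xi=\xi_{k\tau}\le0$. Then $F(w(k\tau))=\frac\mu2(1+\xi^2)$. By (19), the ramp also vanishes at $(0,\xi+1,0)$. Hence

$$F^*\le\frac\mu2(\xi+1)^2+\Phi(0,0)\le F(w(k\tau))-\frac S2.$$

At the start, the bounds of D.5 give

$$\frac\mu2\|Y_0\|^2\le Cm^2S,\qquad\Phi\le2S\|Y_0-Y_\tau\|\le CmS,\qquad B(b_0)\le b_\tau-b_0\le Cm^2S.$$

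Since $F^*\ge\min\Phi\ge-CS$, the initial gap is at most $Cm^2S$.

**Rescaling.** Replace $F_\pm(w)$ by $r^2F_\pm(w/r)$ and $w(0)$ by $rw(0)$. This preserves $\mu$ and $\beta$. It multiplies the iterates and the divergence by $r$, and all gaps by $r^2$. Take

$$r^2=\min\Big\{\frac{\delta^2}{\delta'^2},\ \frac\Delta{Cm^2S}\Big\}.$$

The result is an instance. We have $\mathcal E\le2\eta\theta\tau\Lambda_0\delta^2$. So by (15), every aggregated iterate has gap at least $r^2S/2\ge c\min\{\mathcal E,\Delta\}$. ∎

## Appendix E: Proof of Theorem 4

Throughout, $n=1/(\mu\lambda)$.

### E.1 Upper Bounds

For FedNAG, take $n=C'(1+\mathcal K)$ with $C'$ a large constant, and set

$$a=\frac1{\mu\tau n},\qquad\theta=\max\Big\{1,\frac{2\kappa}{\tau n}\Big\},\qquad\eta=\frac a\theta.$$

Then $\eta\le1/(2\beta)$ and $\mu\lambda\le1$. The pair is admissible: either $\gamma=0$, or $4\eta\mu\theta^2=8\kappa/(\tau n)^2\le1$. From $\mathcal E\le\lambda\delta^2+a\min\{\theta,\tau^2\}\delta^2$ we get

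$$\frac{\mathcal E}\varepsilon\le\frac{2\zeta}n+\min\Big\{\frac{2\kappa\zeta}{\tau^2n^2},\ \frac{\tau\zeta}n\Big\}.$$

So the second term of (3) is at most $\varepsilon/2$.

We have $\|w(0)-w^*\|^2\le2\Delta/\mu$ and $M\le2/\mu$. The first term of (3) is therefore at most $120(n/K)\Delta e^{-K/(144n)}$. This is at most $\varepsilon/2$ once $K\ge144n\ln(2\Delta/\varepsilon)$.

For FedNAG-A, use the same formulas with $n=C'(1+\sqrt\kappa/\tau+\zeta)$, and note that $\mathcal E_{\mathrm A}\le2\varepsilon\zeta/n$. For FedAvg, use $n=C'(1+\kappa/\tau+\zeta)$. This gives $\theta=1$ and $\mathcal E\le2\varepsilon\zeta/n$.

### E.2 Lower Bounds

Suppose an admissible pair succeeds in $K$ rounds on every instance. Give all workers the loss $\mu w^2/2$, with initial gap $\Delta$. Lemma 2(c) gives $\varepsilon\ge\Delta e^{-8K/n}$, that is, $K\ge n\ell/8$. It remains to show that $n\ge c\mathcal K$.

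Admissibility gives $\mu a^2\le\eta\le1/(2\beta)$. Hence

$$n\ge\frac{\sqrt{2\kappa}}\tau,\qquad\theta\ge\frac{2\kappa}{\tau n},\qquad\beta\eta\tau^2\ge\frac\kappa{n^2},\qquad\beta\eta\tau\theta=\frac\kappa n.\tag{20}$$

If $\delta=0$, the first inequality finishes the proof. Let $c_0$ be a small absolute constant. If $n\ge c_0\sqrt\kappa/\ln\tau$, then $n\ge c_0\mathcal K$ by hypothesis.

Otherwise, (20) and $\sqrt\kappa\ge C_2\ln\tau$ imply (4) and $\kappa\ge4$. Theorem 3 then gives $\varepsilon\ge c\min\{\mathcal E,\delta^2/\mu,\Delta\}$. As $\Delta\ge C_2\varepsilon$ with $C_2$ large, two cases remain.

*Case 1: $\delta^2/\mu\le C\varepsilon$.* Then $\zeta\le C$, so $\mathcal K\le C+C\sqrt\kappa/\tau$. Since $\mathcal K\ge C_2$, this gives $\mathcal K\le C\sqrt\kappa/\tau\le Cn$.

*Case 2: $\mathcal E\le C\varepsilon$.* We have both $\mathcal E\ge\lambda\delta^2$ and $\mathcal E\ge a\min\{\theta,\tau^2\}\delta^2$. By (20),

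$$\frac\zeta n\le C,\qquad\min\Big\{\frac{2\kappa\zeta}{\tau^2n^2},\ \frac{\tau\zeta}n\Big\}\le C.$$

Together with $n\ge\sqrt{2\kappa}/\tau$, these give $n\ge c\mathcal K$.

This proves $K_{\mathrm{NAG}}\ge c\mathcal K\ell$. For FedAvg, the same argument gives $n\ge c\mathcal K\ge c\zeta$, while $\theta=1$ in (20) gives $n\ge2\kappa/\tau$. Hence $K_{\mathrm{Avg}}\ge c(\kappa/\tau+\zeta)\ell$.

In the stated range, $C_2\le\mathcal K\le2(\kappa/\tau+\zeta)$. The additive $1$ in each upper bound is therefore absorbed, and the bounds match. ∎
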